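\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\ox}{\mathsf x}
\newcommand{\oy}{\mathsf y}
\newcommand{\om}{\mathsf m}
\newcommand{\oh}{\mathsf h}
\newcommand{\oS}{\mathsf S}
\newcommand{\oR}{\mathsf R}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Counting Negative Eigenvalues: Exact PPT Distillation Rates of Multimode Phase-Insensitive Gaussian States and Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate at which maximally entangled pairs can be extracted from a noisy state is known in few cases, even with all operations that preserve positivity of the partial transpose (PPT). We find this PPT rate for every phase-insensitive bosonic Gaussian state, that is, every finite-mode Gaussian state invariant under opposite phase rotations of the two sides. It is a weighted integral, over a triangle, of the number of negative eigenvalues of a shifted second-moment matrix. It is additive and obeys a strong converse. We then obtain in closed form the PPT-assisted quantum capacity of every multimode phase-insensitive Gaussian channel, allowing adaptive protocols. Under an energy constraint the capacity is the maximum of an explicit function of one input matrix. The same integral gives the regularized relative entropy of nonclassicality of every Gaussian state, with no symmetry assumption.
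\end{abstract}

\maketitle

A noisy entangled state is useful to the extent that clean entanglement can be recovered from it. The best yield per copy is its \emph{distillable entanglement} \cite{BDSW}. For bosonic Gaussian states the reverse task is now well understood. Their entanglement cost is known \cite{Adesso,GAcost}. Gao and Adesso \cite{GA} have found how the fidelity of preparation decays below that cost, and how well pure-loss and quantum-limited amplifier channels can be simulated with finite entanglement. The results for states follow from the optimality of Gaussian decompositions. Distillation needs another route, since Gaussian operations cannot distill Gaussian states at all \cite{ESP}.

Under local operations and classical communication (LOCC), the optimal yield is unknown even for a fiber with thermal noise \cite{PLOB}. The standard relaxation, due to Rains \cite{Rains}, allows all operations that preserve positivity of the partial transpose (PPT). Its optimal rate bounds the LOCC rate, and it is the limit of every converse argument that remains valid for PPT operations.

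Barber and Pirandola \cite{BP} recently determined the PPT-assisted capacities of the single-mode thermal-loss, amplifier and additive-noise channels, with and without an energy constraint, together with the entanglement of their two-mode outputs. See also Ref.~\cite{Pirandola} for energy-constrained upper bounds and Ref.~\cite{NE} for non-entangling assistance. In a multimode link, however, the modes that diagonalize the transmission need not diagonalize the noise or the source, and the problem does not split into single-mode ones. For such systems Mishra and Wilde \cite{MW} obtained upper bounds by optimizing over Gaussian reference states. To our knowledge the exact PPT distillation rates have remained open.

In this Letter we determine them for all phase-insensitive Gaussian states and channels with finitely many modes. The PPT-distillable entanglement of such a state is an explicit integral of its second moments (Theorem~\ref{thm:state}). The same integral gives the PPT-assisted capacity of such a channel, with or without an energy constraint (Theorem~\ref{thm:channel}). Both rest on one construction, a flow of Gaussian unitaries whose continuation to complex time carries the state to a mixture of coherent states. Continued in one direction the flow gives the protocol, and in the other it gives the converse.

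The construction also applies outside entanglement theory, where no symmetry is needed. It yields the regularized relative entropy of nonclassicality \cite{FLTP} of an arbitrary Gaussian state (Corollary~\ref{cor:classical}).

\emph{Phase-insensitive Gaussian states.}---Let Alice hold modes $a_1,\dots,a_p$ and Bob $b_1,\dots,b_q$, and put $\xi=(a_1,\dots,a_p,b_1^\dagger,\dots,b_q^\dagger)^\top$. The \emph{moment matrix} of a finite-energy state has the normally ordered entries $K_{ij}=\langle{:}\xi_j^\dagger\xi_i{:}\rangle$. In blocks,
\begin{equation}
 K=\begin{pmatrix}N_A&C\\C^\dagger&N_B\end{pmatrix},\qquad C_{ij}=\langle a_ib_j\rangle .
\end{equation}
Let $P_A$ and $P_B$ project onto the two blocks. The uncertainty relation reads $K+P_A\ge0$ and $K+P_B\ge0$.

We call a state \emph{phase-insensitive} if it commutes with $e^{i\theta(\hat n_A-\hat n_B)}$ for all $\theta$, where $\hat n_A,\hat n_B$ are the total local photon numbers. Each $K$ obeying the uncertainty relation belongs to exactly one phase-insensitive Gaussian state $\rho_K$ \cite{Serafini}. This class contains everything produced from two-mode squeezers by local interferometers, loss, phase-insensitive amplification and correlated thermal noise. If $K\ge0$, then $\rho_K$ is \emph{classical}, meaning a mixture of coherent states, and hence separable.

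Write $n_-$ for the number of negative eigenvalues of a Hermitian matrix, and define
\begin{equation}
 \cE(K)=\iint\limits_{\substack{x,y>0\\x+y<1}}
 \frac{n_-(K+xP_A+yP_B)}{1-x-y}\,\dd x\,\dd y .
 \label{eq:index}
\end{equation}
The integrand counts the eigenvalues above $y$ of the matrix $\Lambda(x)=C^\dagger(N_A+x)^{-1}C-N_B$. Therefore
\begin{equation}
 \cE(K)=\int_0^1\Tr\varphi\!\left(\frac{\Lambda(x)}{1-x}\right)\dd x ,
 \label{eq:single}
\end{equation}
where $\varphi(t)=-\log(1-t)$ for $0<t\le1$ and $\varphi(t)=0$ for $t\le0$. Logarithms are natural and rates are in nats.

\emph{The distillation rate.}---Let $\Gamma$ denote transposition of Bob's systems, in the Fock basis for modes. A state $\sigma$ is PPT if $\sigma^\Gamma\ge0$. A bipartite channel is a \emph{PPT operation} if it maps PPT states to PPT states, also in the presence of local ancillas. Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$. The PPT-distillable entanglement $E_D^{\rm PPT}(\rho)$ is the supremum of the rates $n^{-1}\log M$ at which PPT operations turn $\rho^{\otimes n}$ into $\Phi_M$ with fidelity tending to one.

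\begin{theorem}[PPT-distillable entanglement]\label{thm:state}
For every phase-insensitive Gaussian state of finitely many modes,
\begin{equation}
 E_D^{\rm PPT}(\rho_K)=\cE(K).
\end{equation}
At any higher rate the fidelity tends to zero. Moreover, every finite-energy state with moment matrix $K$, Gaussian or not, has $E_D^{\rm PPT}\ge\cE(K)$.
\end{theorem}

All proofs are in the Supplemental Material. Since $n_-$ adds over direct sums, the rate is additive on phase-insensitive Gaussian states: nothing is gained by distilling different ones jointly. It is positive exactly when $K\not\ge0$. The last statement turns measured second moments into a guaranteed PPT yield for an arbitrary source. The proof also shows that $\cE(K)$ is the regularized relative entropy distance from $\rho_K$ to each of three sets, the PPT, the separable and the classical states.

\emph{Multimode optical links.}---A phase-insensitive, or gauge-covariant, Gaussian channel $\mathcal N$ from input modes $c_j$ to output modes $b_i$ is specified by two matrices \cite{GHG}. It acts as $b_i^\dagger=\sum_jX_{ij}c_j^\dagger$ plus phase-invariant Gaussian noise, so that $N_{ij}=\langle c_i^\dagger c_j\rangle$ is mapped to
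\begin{equation}
 XNX^\dagger+Y,\qquad Y\ge0,\quad Y\ge XX^\dagger-1 .
\end{equation}
The matrix $X$ may be rectangular, and $Y$ need not commute with $XX^\dagger$.

A PPT-assisted protocol starts from a PPT state and uses $\mathcal N$ from Alice to Bob $n$ times, with arbitrary PPT operations between and after the uses. The capacity $Q_{\rm PPT}(\mathcal N)$ is the supremum of the rates at which such protocols produce $\Phi_M$ with fidelity tending to one. By teleportation this is also the rate of quantum communication. Given a matrix $H>0$ of mode energies, $Q_{\rm PPT}(\mathcal N,E)$ is defined with the constraint $\Tr(H\bar N)\le E$, where $\bar N$ is the input matrix $N$ averaged over the uses.

\begin{theorem}[PPT-assisted capacity]\label{thm:channel}
For a phase-insensitive Gaussian channel with finitely many modes, put
\begin{equation}
 Q(N)=\int_0^1\Tr\varphi\!\left(X\frac{N}{N+x}X^\dagger-\frac{Y}{1-x}\right)\dd x .
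 \label{eq:QN}
\end{equation}
Then, for every $H>0$ and $E\ge0$,
\begin{align}
 Q_{\rm PPT}(\mathcal N,E)&=\max_{N\ge0,\ \Tr(HN)\le E}Q(N),\\
 Q_{\rm PPT}(\mathcal N)&=\int_0^1\Tr\varphi\!\left(XX^\dagger-\frac Yu\right)\dd u ,
 \label{eq:capacity}
\end{align}
where the last integral may be infinite. Every $n$-use protocol with fidelity $F$ obeys $F\log M\le nQ_{\rm PPT}+\log2$, with the corresponding capacity.
\end{theorem}

Thus Alice loses nothing by sending halves of fixed two-mode squeezed states and postponing all processing to the end. The unconstrained capacity is additive over these channels, and it vanishes exactly when $Y\ge XX^\dagger$. For one mode it reduces to the bound of Ref.~\cite{PLOB}, in agreement with Ref.~\cite{BP}. The End Matter gives this check and two multimode examples.

\emph{Nonclassicality of arbitrary Gaussian light.}---How quickly can many copies of a state be distinguished from every mixture of coherent states? The associated measure is the regularized relative entropy of nonclassicality \cite{FLTP},
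\begin{equation}
 R^\infty_{\rm cl}(\rho)=\lim_{n\to\infty}\frac1n\inf_{\sigma\ {\rm classical}}D(\rho^{\otimes n}\|\sigma).
\end{equation}
A balanced beam splitter turns two copies of any centered Gaussian state into a phase-insensitive one, so the symmetry assumption can be dropped here. Let $V$ be the quadrature covariance matrix, equal to the identity for the vacuum, and $\Omega$ the symplectic form.

\begin{corollary}[Nonclassicality]\label{cor:classical}
For every Gaussian state $\rho$ of finitely many modes,
\begin{equation}
 R^\infty_{\rm cl}(\rho)=\frac12\int_0^1\sum_{\nu_j(t)<1}\bigl[\nu_j(t)-1-\log\nu_j(t)\bigr]\dd t ,
 \label{eq:classical}
\end{equation}
where $\nu_j(t)$ are the eigenvalues of $(1+it\Omega)^{-1}(V+it\Omega)$. This is also the best exponent with which a test that accepts $\rho^{\otimes n}$ with probability tending to one can reject all classical states.
\end{corollary}

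A squeezed vacuum with mean photon number $\bar n$ has $R_{\rm cl}^\infty=g(\bar n)/2$, where $g(s)=(1+s)\log(1+s)-s\log s$.

\emph{Discussion.}---For phase-insensitive Gaussian states and channels, the PPT distillation rates require no regularization, although the tests that attain them are collective and non-Gaussian. They are obtained by diagonalizing a one-parameter family of matrices whose size is the number of Bob's modes.

Three limitations should be kept in view. PPT operations are more powerful than LOCC, so with thermal noise our formulas only bound the LOCC rates from above. For phase-sensitive Gaussian states Theorem~\ref{thm:state} gives only a lower bound, because our control of the partial transpose uses the symmetry. Finally, the strong converse is proved for states, and not for adaptive channel protocols.

\section*{End Matter}

\emph{A flow in complex time.}---For a faithful $\rho_K$ we construct Gaussian operators $\Theta(z)$, holomorphic on the strip $0<\re z<\frac12$ and unitary on its left edge. They satisfy $\Theta(0)=1$ and $\Tr[\rho_K\Theta'(0)]=\cE(K)$. On the right edge $\Theta^\dagger|0\rangle$ is a unit vector and $\rho_K=\Theta^\dagger\sigma\Theta$, where $\sigma$ is a classical state with the same marginals as $\rho_K$.

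Averaging $e^{-nz\cE}\Theta(z)^{\otimes n}$ along the left edge gives a contraction $\cA_n$ that barely disturbs $\rho_K^{\otimes n}$. Moving the contour to the right edge shows that the test $\cA_n\cA_n^\dagger$ has a partial transpose of norm about $e^{-n\cE}$. This is what Rains' protocol requires. A similar shift bounds $\cA_n\rho_K^{\otimes n}\cA_n^\dagger$ by about $e^{n\cE}$ times a classical state, which gives the converse. Because the flow preserves Alice's marginal, it also deforms a channel holomorphically into entanglement-breaking channels. This handles adaptive protocols.

\emph{Three evaluations.}---For thermal loss, $XX^\dagger=\eta$ and $Y=(1-\eta)\bar n$. If $Y<\eta$, Eq.~\eqref{eq:capacity} gives the known value \cite{PLOB,BP}
\[
 -\!\int_{Y/\eta}^1\!\log\Bigl(1-\eta+\frac Yu\Bigr)\dd u=-\log[(1-\eta)\eta^{\bar n}]-g(\bar n).
\]

For a passive lossy network, $Y=0$. The identity $g(s)=\int_0^1\log(1+s/x)\,\dd x$ turns Eq.~\eqref{eq:QN} into
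\[
 Q(N)=\Tr g(N)-\Tr g\bigl(\sqrt N(1-X^\dagger X)\sqrt N\bigr).
\]
This is the reverse coherent information, which LOCC achieves \cite{RCI}. The PPT and LOCC rates therefore agree here, whether or not $N$ commutes with $X^\dagger X$. At $X=1$ we recover the entanglement entropy $\Tr g(N)$.

Finally, let one input mode reach Bob along two paths with transmissivities $\eta_1,\eta_2$ and $\eta=\eta_1+\eta_2<1$. Suppose that only the second path adds noise, with mean photon number $v$. Then $X=(\sqrt{\eta_1},\sqrt{\eta_2})^\top$ and $Y=\operatorname{diag}(0,v)$, and $Q_{\rm PPT}=-\int_0^1\log[1-t(u)]\dd u$ with
\[
 2t(u)=\eta-v/u+\sqrt{(\eta-v/u)^2+4\eta_1v/u}.
\]
As $v$ grows, the capacity falls from $-\log(1-\eta)$ to $-\log(1-\eta_1)$.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
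\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}{\large\bfseries Supplemental Material}\end{center}

Section~\ref{sm:gauss} collects the facts on Gaussian operators that we need. Section~\ref{sm:flow} constructs the flow. Section~\ref{sm:filters} proves Theorem~\ref{thm:state} and Corollary~\ref{cor:classical}, and Sec.~\ref{sm:channel} proves Theorem~\ref{thm:channel}.

Several techniques are borrowed. The matrix $w(z)$ below is a transfer matrix of the kind used in B\"acklund--Darboux transformations \cite{Sakhnovich}. Our study of its boundary values uses ideas from the theory of positive commutators \cite{Putnam}. Differentiating a three-lines bound to obtain an entropy inequality is the method of Ref.~\cite{SBT}. A converse that compares a channel with an entanglement-breaking one, without teleportation, appears in Ref.~\cite{NE}.

We use two standard facts of function theory \cite{Hardy}. Cauchy transforms of finite measures have finite nontangential limits almost everywhere. A bounded holomorphic function on a strip, with values in a separable Hilbert space, has such limits in norm, and the maximum principle and Cauchy's theorem hold with these boundary values.

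\section{Gaussian operators and their partial transposes}
\label{sm:gauss}

Put $J=P_A-P_B$, so that $[\xi_i,\xi_j^\dagger]=J_{ij}$, and $w^\sharp=Jw^\dagger J$. Let $\mathfrak S$ be the semigroup of invertible matrices with $w^\dagger Jw\le J$. It is closed under $\sharp$. For $w\in\mathfrak S$ the block $w_{BB}$ is invertible, and
\[
 D_w=\begin{pmatrix}w_{AA}-w_{AB}w_{BB}^{-1}w_{BA}&w_{AB}w_{BB}^{-1}\\-w_{BB}^{-1}w_{BA}&w_{BB}^{-1}\end{pmatrix}
\]
maps $(v_A,v'_B)$ to $(v'_A,v_B)$ whenever $wv=v'$. The inequality $w^\dagger Jw\le J$ thus says that $\|D_w\|\le1$. With the unnormalized coherent vectors $|\alpha,\beta\rangle=e^{\alpha\cdot a^\dagger+\beta\cdot b^\dagger}|0\rangle$, define an operator $\hat w$ by
\begin{equation}
 \langle\alpha,\beta|\hat w|\alpha',\beta'\rangle=\frac1{\det w_{BB}}
 \exp\left[\begin{pmatrix}\bar\alpha\\\beta'\end{pmatrix}^{\!\top}D_w\begin{pmatrix}\alpha'\\\bar\beta\end{pmatrix}\right].
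 \label{eq:kernel}
\end{equation}
Up to the character $(\det w)^{-1/2}$, this is the oscillator semigroup \cite{Howe}, whose properties we recall. One has $\widehat{ww'}=\hat w\hat w'$ and $\hat w^\dagger=\widehat{w^\sharp}$. Every $w\in\mathfrak S$ factors as $ue^{-JG}$ with $u^\sharp=u^{-1}$ and $G\ge0$. Then $\hat u$ is a Gaussian unitary and $\hat w=\hat u\,e^{-\xi^\dagger G\xi}$, so $\|\hat w\|\le1$. By Eq.~\eqref{eq:kernel}, the Fock matrix elements of $\hat w$ are holomorphic in $w$. Where $w^\dagger Jw<J$, the map $w\mapsto\hat w$ is holomorphic in Hilbert--Schmidt norm.

\begin{lemma}[Norm of a partial transpose]\label{lem:pt}
For $w_1,w_2\in\mathfrak S$,
\[
 \|(\hat w_1\hat w_2^\dagger)^\Gamma\|\le\|\hat w_1^\dagger|0\rangle\|\;\|\hat w_2^\dagger|0\rangle\| .
\]
\end{lemma}

\begin{proof}
Partial transposition exchanges $\bar\beta$ and $\beta'$ in Eq.~\eqref{eq:kernel}. Hence $\hat w^\Gamma$ is $\langle0|\hat w|0\rangle$ times the operator that acts as $D_w^{\otimes k}$ on the $k$-photon space. That operator has norm one. Take $w=w_1w_2^\sharp$ and apply the Cauchy--Schwarz inequality.
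\end{proof}

Call $K$ \emph{faithful} if $K+P_A>0$ and $K+P_B>0$. Then $N_A,N_B>0$, and
\begin{equation}
 \rho_K=\frac{\hat r_K}{\det(K+P_A)},\qquad
 r_K=(K+P_B)(K+P_A)^{-1}=1-J(K+P_A)^{-1}.
 \label{eq:state}
\end{equation}
Here $r_K=e^{-JG_0}$ for some $G_0>0$, and we set $r_K^{1/2}=e^{-JG_0/2}$. These facts are immediate for products of thermal states. The general case follows from the Williamson form $K+\frac12=u\operatorname{diag}(n_j+\frac12)u^\dagger$ with $u^\sharp=u^{-1}$ and $n_j\ge0$, which exists for every moment matrix. We also use the notation $r_K$ when $K$ is not Hermitian.

We shall need that $\cE$ is finite, continuous and nonincreasing in $K$. Monotonicity is clear from Eq.~\eqref{eq:index}. For faithful $K$, let $c=\|N_A\|$ and $t=c(1-x)/(c+x)$. A scalar comparison gives $(N_A+x)^{-1}\le tN_A^{-1}+(1-t)(N_A+1)^{-1}$. The uncertainty relation gives $\Lambda(0)\le1$ and $\Lambda(1)\le0$, so $\Lambda(x)\le t$. This extends to all $K$ by continuity at fixed $x\in(0,1)$. The integrand of Eq.~\eqref{eq:single} is therefore at most $q\log(1+c/x)$, and dominated convergence applies.

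\section{A complex flow to the classical states}
\label{sm:flow}

\begin{proposition}[The flow]\label{prop:flow}
Let $K$ be faithful. There are a number $\ell\ge0$, a matrix $G\ge0$, and a holomorphic invertible matrix function $w(z)$ on $|\re z|<\frac12$, with $w(0)=1$ and $w'(0)=-JG$, that have the following properties.

(a) For $0\le\re z<\frac12$, both $w$ and $r_K^{1/2}w^{-1}$ belong to $\mathfrak S$.

(b) On $\re z=0$, one has $w^\sharp=w^{-1}$ and $wr_Kw^{-1}=r_{K'}$, where $K'$ is Hermitian and has the diagonal blocks of $K$.

(c) At almost every point of $\re z=\frac12$, the function $w$ has an invertible nontangential limit, and there is a matrix $K'\ge0$ with the diagonal blocks of $K$ such that
\[
 \det(ww^\sharp)_{BB}=e^\ell,\qquad (w^\sharp)^{-1}r_Kw^{-1}=r_{K'},\qquad \det(K'+P_A)=e^\ell\det(K+P_A).
\]

(d) $\ell-\Tr[G(K+P_B)]=\cE(K)$.
\end{proposition}

The proof occupies the rest of this section.

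\subsection{An operator model}

Let $\Pi(x)$ project onto the eigenvectors of $\Lambda(x)$ with positive eigenvalue for $x>0$, and set $\Pi(x)=0$ for $x\le0$. Let $x_1,\dots,x_k$ be the positive eigenvalues of $CN_B^{-1}C^\dagger-N_A$, with multiplicity. Taking the two Schur complements of $K+xP_A$ shows that
\begin{equation}
 \operatorname{rank}\Pi(x)=\#\{j:x_j>x\}\qquad(x>0).
 \label{eq:rank}
\end{equation}
All $x_j$ are below one, because $K+P_A>0$. Put $\ell=-\sum_j\log(1-x_j)$.

Consider the Hilbert space $\mathcal K=\{f\in L^2(\mathbb R;\mathbb C^q):f=\Pi f\}$. Let $\ox$ and $\oy$ act on it as multiplication by $x$ and $\Lambda(x)$. They commute, and both are positive and injective. The operator $\om=1-\ox-\oy$ is positive and invertible, since $K+xP_A+(1-x)P_B>0$ on $[0,1]$. Define $U:\mathcal K\to\mathbb C^{p+q}$ by
\[
 Uf=\int\begin{pmatrix}-(N_A+x)^{-1}Cf(x)\\f(x)\end{pmatrix}\dd x .
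\]
Block multiplication gives
\begin{equation}
 KU+P_AU\ox+P_BU\oy=0 .
 \label{eq:null}
\end{equation}

The Hilbert transform $\mathsf H$, with kernel $[\pi i(x'-x)]^{-1}$, is a self-adjoint involution on $L^2(\mathbb R;\mathbb C^q)$. Its compression $\oh=\Pi\mathsf H\Pi$ to $\mathcal K$ has spectrum in $[-1,1]$. For $\lambda\notin[-1,1]$ put
\[
 \oS=i\pi(\oh-\lambda),\qquad\oR=\oS^{-1},\qquad Z=U\oR U^\dagger .
\]
Since $\Lambda(x')-\Lambda(x)=-(x'-x)\,C^\dagger(N_A+x)^{-1}(N_A+x')^{-1}C$, comparison of kernels gives
\begin{equation}
 [\oS,\ox]=U^\dagger P_BU,\qquad[\oS,\oy]=-U^\dagger P_AU,\qquad[\oS,\om]=U^\dagger JU .
 \label{eq:comm}
\end{equation}
Commutators with $\oR$ follow from $[\oR,\mathsf f]=-\oR[\oS,\mathsf f]\oR$. Define
\begin{equation}
 w=1+JU\oR\om^{-1}U^\dagger,\qquad K_\lambda=K+P_AZP_B-P_BZP_A .
\end{equation}
By Eq.~\eqref{eq:comm}, $w^{-1}=1-JU\om^{-1}\oR U^\dagger$.

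Now substitute $\lambda=-i\cot\pi z$. This maps the strip $0<\re z<\frac12$ conformally onto the lower half-plane. The imaginary axis goes to $(\mathbb R\setminus[-1,1])\cup\{\infty\}$, and the line $\re z=\frac12$ goes to $(-1,1)$. The operator $\oR$ is holomorphic for $|\re z|<\frac12$, with $\oR=-z+O(z^2)$. Thus $w(0)=1$ and $w'(0)=-JG$, where $G=U\om^{-1}U^\dagger\ge0$.

\subsection{Algebraic identities}

Let $\mathcal L=(K+P_A)J$. Equation~\eqref{eq:null} gives
\begin{equation}
 \mathcal LJU=(K+P_A)U=P_AU\om+JU\oy,\qquad U^\dagger\mathcal L=\om U^\dagger P_A+\oy U^\dagger .
 \label{eq:LU}
\end{equation}
Hence, using Eq.~\eqref{eq:comm} in the second step,
\[
 w\mathcal L-\mathcal Lw=JZP_A+JU[\oR,\oy]\om^{-1}U^\dagger-P_AU\om\oR\om^{-1}U^\dagger=(JZP_A-P_AZ)\,w .
\]
This says that $w(K+P_A)Jw^{-1}=(K_\lambda+P_A)J$. The same calculation with $c-\ox-\oy$ in place of $\om$ shows that $(K+cP_A)J$ and $(K_\lambda+cP_A)J$ are similar for every $c\ge1$, so their characteristic polynomials agree. We conclude that
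\begin{equation}
 wr_Kw^{-1}=r_{K_\lambda},\qquad
 \det(K_\lambda+xP_A+yP_B)=\det(K+xP_A+yP_B)\quad\text{for all }x,y .
 \label{eq:iso}
\end{equation}
Multiplying Eq.~\eqref{eq:null} by $\oR$ and commuting also gives
\begin{equation}
 K_\lambda U\oR+P_AU\oR\ox+P_BU\oR\oy=0 .
 \label{eq:null2}
\end{equation}

Write $\lambda=\mu-i\epsilon$ with $\epsilon\ge0$. Then $\oS+\oS^\dagger=-2\pi\epsilon$, so every bounded $\mathsf f$ obeys
\begin{equation}
 \oS^\dagger\mathsf f\oS-\oS\mathsf f\oS^\dagger=2\pi\epsilon[\oS,\mathsf f].
 \label{eq:swap}
\end{equation}
Expanding and inserting $U^\dagger JU=[\oS,\om]$, we find
\begin{equation}
 w^\dagger Jw=J-2\pi\epsilon\,U\om^{-1}\oR^\dagger\om\oR\om^{-1}U^\dagger,\qquad
 ww^\sharp=1-JL,\quad L=2\pi\epsilon\,U\oR\om^{-1}\oR^\dagger U^\dagger .
 \label{eq:forms}
\end{equation}
Thus $w\in\mathfrak S$. For $\epsilon=0$ we have $w^\sharp=w^{-1}$ and $Z^\dagger=-Z$. This proves (b), with $K'=K_\lambda$.

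The condition $r_K^{1/2}w^{-1}\in\mathfrak S$ means $w^\dagger Jw\ge Jr_K=J-(K+P_A)^{-1}$. By Eq.~\eqref{eq:forms}, it says that $\sqrt{2\pi\epsilon}\,(K+P_A)^{1/2}U\om^{-1}\oR^\dagger\om^{1/2}$ is a contraction. Equivalently,
\[
 2\pi\epsilon\,\om^{-1}U^\dagger(K+P_A)U\om^{-1}\le\oS\om^{-1}\oS^\dagger .
\]
Equations~\eqref{eq:comm} and \eqref{eq:LU} give $U^\dagger(K+P_A)U=\oy\oS\om-\om\oS\oy$. By Eq.~\eqref{eq:swap}, the left side is therefore $\oS\oy\om^{-1}\oS^\dagger-\oS^\dagger\oy\om^{-1}\oS$. The inequality follows from $0\le\oy\le1$. This proves (a).

\subsection{Boundary values}

For $\epsilon>0$ put $U_+=\sqrt{2\pi\epsilon}\,U\oR$ and $U_-=\sqrt{2\pi\epsilon}\,U\oR^\dagger$. Then
\[
 W:=U_+U_+^\dagger=U_-U_-^\dagger=-(Z+Z^\dagger).
\]
The operator $\mathsf v=\oS^\dagger\oR$ is unitary, and $\mathsf vU_+^\dagger=U_-^\dagger$. Multiplying Eq.~\eqref{eq:swap} by $U_+\oR^\dagger$ on the left and by $\oR$ on the right gives
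\begin{equation}
 U_+\ox=WP_BU_++U_-\ox\,\mathsf v,\qquad U_+\oy=-WP_AU_++U_-\oy\,\mathsf v .
 \label{eq:inout}
\end{equation}
Multiplying these by $U_+^\dagger$ yields $WP_BW\le W$ and $WP_AW\le W$. Hence $0\le W\le2$.

Let $\mathsf E$ be the spectral measure of $\oh$. As a function of $\mu$, $W$ is twice the Poisson integral of $U\mathsf E(\cdot)U^\dagger$. The uniform bound shows that this measure is absolutely continuous. The limit of $W$ as $\epsilon\downarrow0$ thus satisfies
\begin{equation}
 \int_{-1}^1W\,\dd\mu=2UU^\dagger .
 \label{eq:sumrule}
\end{equation}

\begin{lemma}[Concentration at the edges]\label{lem:edge}
Along some sequence $\epsilon\downarrow0$, one has $\|U_+\oy\|\to0$ and $\|U_-\ox\|\to0$ for almost every $\mu$.
\end{lemma}

\begin{proof}
The product $\ox\oy$ is multiplication by $\phi(x)=x\Lambda(x)\Pi(x)$, which is continuous on $\mathbb R$ and has compact support. The commutator $[\mathsf H,\phi]$ is compact, because it has a square-integrable kernel for smooth approximations of $\phi$. Modulo compact operators, $\Pi\mathsf H\Pi\mathsf H\phi\equiv\Pi\mathsf H\phi\mathsf H\equiv\phi$. So $(1-\oh^2)\ox\oy$ is compact.

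Let $\ox(\tau)=e^{i\tau\oh}\ox e^{-i\tau\oh}$, and likewise $\oy(\tau)$. By Eq.~\eqref{eq:comm}, $\ox(\tau)$ increases and $\oy(\tau)$ decreases with $\tau$. Both are bounded, so as $\tau\to+\infty$ they have strong limits $\ox_\infty,\oy_\infty$, which commute with $\oh$.

A vector $f$ in the range of $U^\dagger$ has an absolutely continuous spectral measure, so $e^{-i\tau\oh}f\to0$ weakly. Compactness gives $(1-\oh^2)\ox_\infty\oy_\infty f=0$. The vector $\ox_\infty\oy_\infty f$ also has an absolutely continuous spectral measure, so it vanishes. Since $\ox_\infty\ge\ox$ is injective, $\oy_\infty f=0$. Thus $U\oy(\tau)U^\dagger\to0$ as $\tau\to+\infty$. Reversing time and exchanging the roles of $\ox$ and $\oy$ gives $U\ox(-\tau)U^\dagger\to0$.

Finally, $\oR=-\pi^{-1}\int_0^\infty e^{i\tau(\oh-\mu)-\epsilon\tau}\dd\tau$. Plancherel's theorem gives
\[
 \int\bigl(U_+\oy U_+^\dagger+U_-\ox U_-^\dagger\bigr)\dd\mu
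 =4\epsilon\int_0^\infty e^{-2\epsilon\tau}\,U[\oy(\tau)+\ox(-\tau)]U^\dagger\dd\tau\ \longrightarrow\ 0 .
\]
Pass to a subsequence converging almost everywhere, and use $\ox^2\le\ox$ and $\oy^2\le\oy$.
\end{proof}

The entries of $Z$, $w-1$ and $w^{-1}-1$ are Cauchy transforms, so they have limits at almost every $\mu\in(-1,1)$. So do $K_\lambda$, $W$ and $L$, and we keep the same letters for the limits. The matrix
\[
 K'=K_\lambda+P_AWP_B=K-P_AZ^\dagger P_B-P_BZP_A
\]
is Hermitian and has the diagonal blocks of $K$.

By Lemma~\ref{lem:edge} and Eq.~\eqref{eq:inout}, $U_+\oy=o(1)$ and $U_+\ox=WP_BU_++o(1)$. Equation~\eqref{eq:null2} then gives $K'U_+=o(1)$. We also have $U_+\om=(1-WP_B)U_++o(1)$. Multiply these two relations by $U_+^\dagger$ and $\om^{-1}U_+^\dagger$, respectively. In the limit,
\begin{equation}
 K'W=WK'=0,\qquad W=(1-WP_B)L .
 \label{eq:slack}
\end{equation}

\emph{Positivity of $K'$.} Equation~\eqref{eq:slack} gives $K_\lambda+xP_A=(K'+xP_A)(1-WP_B/x)$. By Eq.~\eqref{eq:iso},
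\begin{equation}
 \det(K+xP_A)=\det(K'+xP_A)\,\det(1-W_{BB}/x).
 \label{eq:factor}
\end{equation}
The positive roots of the left side are $x_1,\dots,x_k$. The nonzero eigenvalues of $W_{BB}$ are therefore among them, with multiplicity, and $\Tr W_{BB}\le\sum_jx_j$. On the other hand, Eqs.~\eqref{eq:sumrule} and \eqref{eq:rank} give
\[
 \int_{-1}^1\Tr W_{BB}\,\dd\mu=2\int\operatorname{rank}\Pi(x)\,\dd x=2\sum_jx_j .
\]
So for almost every $\mu$ all the $x_j$ occur, and $\det(1-W_{BB})=e^{-\ell}$. Then $\det(K'+xP_A)$ has no positive root. Since $N_B>0$, this means $K'\ge0$. Setting $x=1$ in Eq.~\eqref{eq:factor} gives the last identity in (c).

\emph{The remaining identities.} By Eq.~\eqref{eq:slack}, $L=W(1-P_BW)^{-1}$. Hence
\[
 ww^\sharp=1-JL=(1-P_AW)(1-P_BW)^{-1},\qquad (ww^\sharp)_{BB}=1+L_{BB}=(1-W_{BB})^{-1}.
\]
This gives $\det(ww^\sharp)_{BB}=e^\ell$. From $K'W=WK'=0$ we also get
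\begin{gather*}
 K_\lambda+P_B=(1-P_AW)(K'+P_B),\qquad K_\lambda+P_A=(K'+P_A)(1-WP_B),\\
 (K'+P_B)(1-WP_B)=(1-P_BW)(K'+P_B).
\end{gather*}
Together these give $r_{K_\lambda}=ww^\sharp r_{K'}$. With Eq.~\eqref{eq:iso}, $(w^\sharp)^{-1}r_Kw^{-1}=r_{K'}$. This proves (c).

\subsection{The initial velocity}

Choose the eigenvalues $y_j(x)$ of $\Lambda(x)$ to be analytic in $x$. Equation~\eqref{eq:null} gives $(K+P_B)U=P_BU(1-\oy)-P_AU\ox$. Since $C^\dagger(N_A+x)^{-2}C=-\Lambda'(x)$,
\[
 \Tr[G(K+P_B)]=\int_0^1\sum_{y_j>0}\frac{1-y_j+xy_j'}{1-x-y_j}\,\dd x,\qquad
 \ell=\int_0^1\sum_{y_j>0}\frac{\dd x}{1-x},
\]
where the second formula is Eq.~\eqref{eq:rank}. Let $I(x)=\sum_{y_j>0}\log[(1-x)/(1-x-y_j)]$ be the integrand of Eq.~\eqref{eq:single}. It is Lipschitz and vanishes near $x=1$. Subtracting and integrating by parts,
\[
 \ell-\Tr[G(K+P_B)]=\int_0^1\sum_{y_j>0}\left[\frac x{1-x}-\frac{x(1+y_j')}{1-x-y_j}\right]\dd x
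 =-\int_0^1xI'(x)\,\dd x=\cE(K).
\]
This proves (d) and completes the proof of Proposition~\ref{prop:flow}.

\section{Distillation and nonclassicality}
\label{sm:filters}

\subsection{Two operator families}

Fix a faithful $K$. On the strip $0\le\re z<\frac12$, and almost everywhere on its right edge, define
\begin{equation}
 \Theta(z)=e^{\ell z}\,\widehat{w(z)},\qquad
 s(z)=\frac{e^{-\ell z}}{\sqrt{\det(K+P_A)}}\;\widehat{r_K^{1/2}w(z)^{-1}} .
 \label{eq:families}
\end{equation}
By Proposition~\ref{prop:flow}(a), both are holomorphic and bounded in operator norm.

On the left edge $\Theta$ is unitary and $s=\sqrt{\rho_K}\,\Theta^\dagger$. On the right edge, part (c) gives $\|\Theta^\dagger|0\rangle\|^2=e^\ell/\det(ww^\sharp)_{BB}=1$. On both edges, parts (b) and (c) and Eq.~\eqref{eq:state} give
\begin{equation}
 s^\dagger s=\rho_{K'} .
 \label{eq:edges}
\end{equation}
Here $\rho_{K'}$ has the marginals of $\rho_K$, and on the right edge it is classical. There $K'$ is faithful, because $K'\ge0$ and $N_A,N_B>0$.

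The maximum principle, applied to finite sets of matrix elements, now gives $\|s(z)\|_2\le1$ throughout the strip. So $s$ is bounded and holomorphic in Hilbert--Schmidt norm. It is also holomorphic in that norm near $z=0$, since $r_K^{1/2}$ lies in the interior of $\mathfrak S$.

\begin{lemma}[Collective filters]\label{lem:filter}
Let $K$ be faithful. Let $\omega$ be a state that is Gaussian or has bounded photon number, with moment matrix $K_\omega$, and put
\[
 \gamma=\gamma_K(K_\omega):=\ell-\Tr[G(K_\omega+P_B)].
\]
For every $\delta>0$ there are contractions $\cA_n$ and classical states $\sigma_n$ such that $\Tr(\omega^{\otimes n}\cA_n)\to1$ and, for $n\ge2/\delta$,
\[
 \|(\cA_n\cA_n^\dagger)^\Gamma\|\le e^{-n(\gamma-2\delta)},\qquad
 \cA_n\rho_K^{\otimes n}\cA_n^\dagger\le e^{n(\gamma+2\delta)}\sigma_n .
\]
\end{lemma}

\begin{proof}
Let $\kappa_n(\tau)=\sin^2(\delta n\tau)/(\pi\delta n\tau^2)$ be the Fej\'er probability density, and set
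\[
 \cA_n=\int\kappa_n(\tau)\,e^{-in\tau\gamma}\,\Theta(i\tau)^{\otimes n}\,\dd\tau .
\]
This is an average of unitaries, hence a contraction. We have $\Theta'(0)=\ell-\xi^\dagger G\xi$, so $\Tr[\omega\Theta(i\tau)]=1+i\tau\gamma+O(\tau^2)$. Substituting $\tau=u/n$ and using dominated convergence gives $\Tr(\omega^{\otimes n}\cA_n)\to1$.

The function $\kappa_n$ is entire and decays as $\tau^{-2}$ in horizontal strips. Moreover,
\[
 \int|\kappa_n(\tau-i/2)|\,\dd\tau\le\frac{2\cosh^2(\delta n/2)}{\delta n}\le e^{\delta n}.
\]
Moving the contour to $z=\frac12+i\tau$ gives
\[
 \cA_n=\int\kappa_n(\tau-i/2)\,e^{-nz\gamma}\,\Theta(z)^{\otimes n}\dd\tau,\qquad
 \sqrt{\rho_K}^{\,\otimes n}\cA_n^\dagger=\int\kappa_n(\tau-i/2)\,e^{nz\gamma}\,s(z)^{\otimes n}\dd\tau .
\]
By Lemma~\ref{lem:pt}, $\|(\Theta(z)\Theta(z')^\dagger)^\Gamma\|\le1$ for almost all $z,z'$ on the right edge. Writing $\cA_n\cA_n^\dagger$ as a double integral proves the first bound.

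For the second, use Eq.~\eqref{eq:edges} and the operator inequality $(\int cO)^\dagger(\int cO)\le(\int|c|)\int|c|\,O^\dagger O$. The state $\sigma_n$ is the mixture of the states $\rho_{K'}^{\otimes n}$ with weight proportional to $|\kappa_n(\tau-i/2)|$.
\end{proof}

\begin{proposition}[Matching test and approximation]\label{prop:stein}
Let $\rho=\rho_K$ be any phase-insensitive Gaussian state, and let $\delta>0$. There are operators $0\le T_n\le1$ and $\tilde\rho_n\ge0$, and classical states $\sigma_n$, such that $\Tr(T_n\rho^{\otimes n})\to1$, $\|\tilde\rho_n-\rho^{\otimes n}\|_1\to0$ and, for large $n$,
\[
 \|T_n^\Gamma\|\le e^{-n(\cE(K)-\delta)},\qquad\tilde\rho_n\le e^{n(\cE(K)+\delta)}\sigma_n .
\]
\end{proposition}

\begin{proof}
Take $T_n=\cA_n\cA_n^\dagger$ and $\tilde\rho_n=\cA_n\rho^{\otimes n}\cA_n^\dagger$. Both limits follow from $\Tr(\rho^{\otimes n}\cA_n)\to1$, because $\cA_n$ is a contraction. For faithful $K$, the bounds follow from Lemma~\ref{lem:filter} and $\gamma_K(K)=\cE(K)$.

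If $K$ and $\tilde K$ are both faithful, then
\begin{equation}
 \gamma_{\tilde K}(K)\le\cE(K).
 \label{eq:tangent}
\end{equation}
Indeed, the test built from $\tilde K$ with $\omega=\rho_K$ accepts $\tilde\rho_n$ with probability tending to one. It accepts the PPT state $\sigma_n$ with probability at most $e^{-n(\gamma_{\tilde K}(K)-2\delta)}$. Compare the two and let $\delta\to0$.

For general $K$, raise every Williamson occupation number by $t>0$. This gives a faithful $K_t\ge K$, with $K_t\to K$ and $\rho_K\le(1+t)^{p+q}\rho_{K_t}$. By $G\ge0$, Eq.~\eqref{eq:tangent} and continuity,
\[
 \cE(K_t)\le\gamma_{K_t}(K)\le\cE(K).
\]
So $\gamma_{K_t}(K)\to\cE(K)$. Apply Lemma~\ref{lem:filter} to $K_t$ and $\omega=\rho_K$, with $t$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

Given $0\le T\le1$, Rains' map \cite{Rains} is
\[
 \mathcal D(\omega)=\Tr(T\omega)\,\Phi_M+\Tr[(1-T)\omega]\,\frac{1-\Phi_M}{M^2-1}.
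\]
With $P_\pm$ the projectors onto the symmetric and antisymmetric subspaces,
\[
 \mathcal D(\omega^\Gamma)^\Gamma=\sum_\pm\Tr[(1\pm MT^\Gamma)\omega]\,\frac{P_\pm}{M(M\pm1)} .
\]
This map is completely positive when $\|T^\Gamma\|\le1/M$, and $\mathcal D$ is then a PPT operation. Its fidelity is $\Tr(T\omega)$. The tests of Proposition~\ref{prop:stein} thus achieve every rate below $\cE(K)$.

Conversely, a PPT operation has fidelity $\Tr(T\omega)$ on input $\omega$, for some $0\le T\le1$. A PPT state has overlap at most $1/M$ with $\Phi_M$, so $\Tr(T\sigma_n)\le1/M$. Hence
\begin{equation}
 \Tr(T\rho_K^{\otimes n})\le e^{n(\cE(K)+\delta)}/M+o(1),
 \label{eq:strong}
\end{equation}
which is the strong converse.

Finally, let $\omega$ be any finite-energy state with moment matrix $K$. Each party can replace its system by the vacuum when its photon number exceeds a cutoff. The resulting moment matrices tend to $K$ as the cutoff grows. Lemma~\ref{lem:filter} and Rains' map give $E_D^{\rm PPT}(\omega)\ge\gamma_{K_t}(K)$, and we let $t\to0$. \qed

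\subsection{Relative entropies and proof of Corollary~\ref{cor:classical}}

We first show that $\cE(K)$ is the regularized relative entropy distance from $\rho=\rho_K$ to the PPT states and to the classical states. The same then holds for the separable states, which lie between them.

For PPT $\sigma$ we have $\Tr(T_n\sigma)\le\|T_n^\Gamma\|$. Data processing under the measurement $\{T_n,1-T_n\}$ gives
\[
 D(\rho^{\otimes n}\|\sigma)\ge\Tr(T_n\rho^{\otimes n})\,n(\cE(K)-\delta)-\log2 .
\]

For the other direction, Frenkel's integral formula \cite{Frenkel} implies, for any two states,
\[
 D(\omega\|\sigma)\le1+\int_0^\infty\Tr(\omega-e^u\sigma)_+\,\dd u .
\]
This bound passes to infinite dimension by finite-rank truncation, data processing and lower semicontinuity. A Gaussian state has $\Tr(\rho\,\theta^{-\hat n})<\infty$ for some $\theta<1$, where $\hat n$ is the total photon number. So $\rho\le e^c\vartheta$ for some constant $c$ and a thermal state $\vartheta\propto\theta^{\hat n}$, which is classical.

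Take $\omega=\rho^{\otimes n}$ and $\sigma=(\sigma_n+\vartheta^{\otimes n})/2$. The integrand is always at most one. It is at most $\|\tilde\rho_n-\rho^{\otimes n}\|_1=o(1)$ for $u\ge n(\cE(K)+\delta)+\log2$, and it vanishes for $u\ge nc+\log2$. Thus $D(\rho^{\otimes n}\|\sigma)\le n(\cE(K)+\delta)+o(n)$, as required.

Now let $\rho$ be an arbitrary Gaussian state. Displacements and passive unitaries preserve the classical states, so we may center it. Given two copies with mode vectors $c^{(1)},c^{(2)}$, set $a=(c^{(1)}+ic^{(2)})/\sqrt2$ and $b=(c^{(1)}-ic^{(2)})/\sqrt2$. The moments $\langle a_ia_j\rangle$, $\langle b_ib_j\rangle$ and $\langle b_i^\dagger a_j\rangle$ vanish. Hence $\rho^{\otimes2}=\rho_K$, with
\[
 K=\tfrac12\Upsilon(V-1)\Upsilon^\dagger,\qquad J=\Upsilon\,i\Omega\,\Upsilon^\dagger,\qquad
 \Upsilon=\frac1{\sqrt2}\begin{pmatrix}1&i\\1&-i\end{pmatrix}.
\]
So $R^\infty_{\rm cl}(\rho)=\cE(K)/2$. Proposition~\ref{prop:stein} and Eq.~\eqref{eq:strong} identify the same number as the testing exponent.

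In Eq.~\eqref{eq:index} substitute $x+y=u$ and $x-y=ut$, so that $\dd x\,\dd y=\frac u2\,\dd u\,\dd t$. The shifted matrix is unitarily equivalent to $\frac12[V+it\Omega-(1-u)(1+it\Omega)]$, which has one negative eigenvalue for each $\nu_j(t)<1-u$. Now $\int_0^{1-\nu}u\,\dd u/(1-u)=\nu-1-\log\nu$, and complex conjugation shows that the spectrum is even in $t$. This gives Eq.~\eqref{eq:classical}. \qed

\section{Adaptive channel protocols}
\label{sm:channel}

For $N\ge0$, let $|\psi_N\rangle\propto\exp(a^{\dagger\top}\sqrt{N/(N+1)}\,c^\dagger)|0\rangle$ be a unit vector. Sending its $c$ modes through $\mathcal N$ gives the phase-insensitive Gaussian state with
\[
 K_N=\begin{pmatrix}N&\sqrt{N(N+1)}\,X^\dagger\\X\sqrt{N(N+1)}&XNX^\dagger+Y\end{pmatrix},\qquad
 \Lambda(x)=(1-x)\,X\frac N{N+x}X^\dagger-Y .
\]
Thus $Q(N)=\cE(K_N)$, and this rate is achievable by Theorem~\ref{thm:state}. The function $Q$ is continuous, nondecreasing in $N$ and nonincreasing in $Y$. By monotone convergence its supremum is the integral in Eq.~\eqref{eq:capacity}. It remains to prove the converse.

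\emph{Reduction to regular protocols.} Fix an $n$-use protocol. Before the last use, insert the local channel that replaces the input by the vacuum when its photon number exceeds a large cutoff. Then do the same before each earlier use, in reverse order, with successively larger cutoffs. Each insertion changes the later states arbitrarily little in trace norm, and it does not increase the energy of its own input. The later inputs are already truncated, so their energies also change arbitrarily little.

Next, replace $Y$ by $Y+t$ for a small $t>0$. The new channel converges strongly to $\mathcal N$ as $t\to0$, and its function $Q$ is no larger. Finally, with a small probability, replace one input by the maximally mixed one-photon state.

By continuity of $Q$, it therefore suffices to prove
\begin{equation}
 F\log M\le nQ(\bar N)+\log2
 \label{eq:adaptive}
\end{equation}
when the inputs have bounded photon number, $\bar N>0$, $Y>0$ and $Y>XX^\dagger-1$. The matrix $K=K_{\bar N}$ is then faithful, since $\Lambda(1)<0$ and $\Lambda(0)<1$.

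\emph{Deforming the channel.} Regard the Hilbert--Schmidt operator $s(\bar z)^\dagger$ of Eq.~\eqref{eq:families} as a vector $\psi(z)$ on $AB$ and an environment. It is holomorphic in $z$, and its $AB$ marginal is $s(\bar z)^\dagger s(\bar z)$. Since $\psi_{\bar N}$ has full Schmidt rank, the equation
\[
 \psi(z)=(1_A\otimes\cV(z))\,\psi_{\bar N}
\]
defines a linear map $\cV(z)$ on inputs of bounded photon number. For each such input it is bounded and holomorphic on the strip and near $z=0$.

By Eq.~\eqref{eq:edges}, on both edges $\psi(z)$ and $\psi_{\bar N}$ have the same marginal on $A$. So $\cV(z)$ is an isometry there. The map $\cV(0)$ is a Stinespring isometry of $\mathcal N$. On the right edge, the channel dilated by $\cV(z)$ sends $\psi_{\bar N}$ to a separable state. A channel that does so for a vector of full Schmidt rank is a measure-and-prepare channel \cite{HSW}.

\emph{The derivative.} We have $\psi'(0)=(\xi^\dagger G\xi-\ell)\psi(0)$. On $\psi_{\bar N}$, each $a_i$ acts as a linear combination of the $c_j^\dagger$, and each $a_i^\dagger$ as a linear combination of the $c_j$. Hence $\cV'(0)$ is a linear combination of
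\[
 \cV(0),\quad\cV(0)c_i^\dagger c_j,\quad b_i^\dagger\cV(0)c_j,\quad b_i\cV(0)c_j^\dagger,\quad b_ib_j^\dagger\cV(0).
\]
By the definition of the channel, $\cV(0)^\dagger\cV'(0)$ is then a linear combination of the identity and the operators $c_i^\dagger c_j$. Its expectation is therefore an affine function of the input matrix $N$. At $N=\bar N$, Proposition~\ref{prop:flow}(d) gives the value $\langle\psi(0)|\psi'(0)\rangle=-Q(\bar N)$.

Purify the initial state, dilate all PPT operations, and replace each channel use by $\cV(z)$. The final vector $\Psi(z)$ is bounded and holomorphic, with unit norm on both edges. The product rule expresses $\langle\Psi(0)|\Psi'(0)\rangle$ as the sum of the expectations of $\cV(0)^\dagger\cV'(0)$ in the $n$ inputs of the protocol. Their matrices average to $\bar N$, so
\[
 \langle\Psi(0)|\Psi'(0)\rangle=-nQ(\bar N).
\]

\emph{The three-lines bound.} On the right edge the protocol consists of PPT operations and measure-and-prepare channels, so its output is PPT. Let $O=(1+M\Phi_M)/2$ act on the output. Then $\|O^{1/2}\Psi(z)\|\le1$ on that edge.

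The bounded holomorphic function $f(z)=\langle\Psi(0)|O^z|\Psi(z)\rangle$ therefore has modulus at most one on both edges, and hence in the strip. Since $f(0)=1$,
\[
 0\ge\re f'(0)=\langle\Psi(0)|\log O|\Psi(0)\rangle-nQ(\bar N)\ge F\log M-\log2-nQ(\bar N).
\]
This is Eq.~\eqref{eq:adaptive}, and Theorem~\ref{thm:channel} follows. \qed

\end{document}
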